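# Least-squares prediction errors under adaptive design: a sharp threshold for the Gumbel law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standardized one-step prediction errors of least squares in a streaming Gaussian regression whose features may depend arbitrarily on the past. For ordinary least squares with a fixed design, these errors are independent standard Gaussians. We determine how much of this survives adaptivity. For each design with bounded features, the largest error obeys the classical Gumbel law. The convergence is uniform over $d$-dimensional designs with squared feature norms at most $H$ if and only if $d\le 3$ or $H<8(d-1)/(d-3)^2$, and we find the exact worst-case growth rate beyond this threshold. If the bound on the features tends to infinity subpolynomially, the largest error estimates the noise level consistently for all designs if and only if $d\le3$. We also prove an exact finite-sample inequality for its lower tail and, for $d\ge2$, characterize all possible limits of the empirical distribution of the errors.

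*Keywords:* adaptive design; extreme values; prediction intervals; recursive residuals; self-normalization.

## 1. Introduction

**Motivation** Maillard (2016) proposes to monitor a streaming regression by comparing each observation with the interval predicted for it. The largest discrepancy gives a "corrective" estimate of the noise level, and a large discrepancy raises an alarm for model mismatch. Section 3.2.2 of that paper examines the largest standardized prediction error when the design is independent of the noise. It leaves open the lower tail, the use of stopping times, and the case of dependent designs. This suggests a basic question: *what can a design that never sees the future noise do to the prediction errors?*

**Challenges** A design can build up estimation error over many steps and then release it into a single prediction. With bounded features, the squared error that can be released by time $N$ is of order $\ln N$. So is the square of the largest noise value. The answer therefore depends on exact constants.

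**Setting** Let $(\mathscr F_n)_{n\ge0}$ be a filtration. We observe the adapted sequence
$$y_n=\langle\theta^\star,\varphi_n\rangle+R\xi_n ,$$
where $\varphi_n\in\mathbb R^d$ is $\mathscr F_{n-1}$-measurable and $\xi_n\sim\mathscr N(0,1)$ is independent of $\mathscr F_{n-1}$. The sequence $(\varphi_n)$ is the *design*. Given a deterministic positive definite matrix $G_0$, put
$$G_n=G_0+\sum_{i\le n}\varphi_i\varphi_i^\top,\qquad \widehat\theta_n=G_n^{-1}\Big(G_0\widehat\theta_0+\sum_{i\le n}\varphi_iy_i\Big).$$
All results cover two initializations:

- For *ordinary* least squares, $G_0$ is the Gram matrix of a fixed initial batch, and $\widehat\theta_0\sim\mathscr N(\theta^\star,R^2G_0^{-1})$ is $\mathscr F_0$-measurable.
- For *ridge* regression, $G_0=\lambda I$ and $\widehat\theta_0=0$.

We study the standardized prediction errors, or recursive residuals, and their maximum:
$$w_n=\frac{y_n-\langle\widehat\theta_{n-1},\varphi_n\rangle}{R\sqrt{1+\|\varphi_n\|^2_{G_{n-1}^{-1}}}},\qquad Z_N=\max_{n\le N}|w_n| .$$
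We also write $\Xi_N=\max_{n\le N}|\xi_n|$ and $\Gamma_N=\ln(\det G_N/\det G_0)$. Throughout, $\zeta$ is a standard Gaussian variable with distribution function $\Phi$, and $F(t)=\mathbb P(|\zeta|\le t)$.

**Classes** Let $\mathscr D(H)$ be the class of designs with $\|\varphi_n\|^2_{G_0^{-1}}\le H$ for all $n$. For ridge regression with features in the unit ball, $H=1/\lambda$. We impose no excitation, stationarity or mixing condition.

**Remark 1.1** Our extremal designs use $\widehat\theta_n-\theta^\star$, which is observable when $\theta^\star=0$. Some dependence on the parameter is unavoidable. If the design is a function of the data and $\theta^\star$ is drawn from $\mathscr N(\widehat\theta_0,R^2G_0^{-1})$, then the $w_n$ are Kalman innovations and are i.i.d. The failures below thus occur at particular parameter values, which a frequentist guarantee must also cover.

**Previous work** For a fixed design, the recursive residuals of ordinary least squares are i.i.d. standard Gaussians (Brown, Durbin and Evans, 1975; see also Vovk, Nouretdinov and Gammerman, 2009). This settles the independent case considered by Maillard (2016). Nielsen and Whitby (2015) develop an extreme-value test based on recursive residuals in autoregressive models. Durand, Maillard and Pineau (2018) treat general dependent designs, but for noise estimates based on sums of squares.

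For arbitrary designs, the basic tools are the recursion of Lai and Wei (1982), applied to cumulative prediction errors by Wei (1987), and the Laplace method (de la Peña, Lai and Shao, 2009; Abbasi-Yadkori, Pál and Szepesvári, 2011). Our Lemma 5.1 is an exponential form of that recursion. We also split the estimation error into a martingale and a bias, an idea used in another form by Deshpande et al. (2018).

Designs that feed past noise back into the features appear in the inconsistency example of Lai and Wei (1982) and in the lower bound of Lattimore (2023). Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that the squared self-normalized error can grow linearly when $d\ge2$. These works do not determine the extremes or the limiting distributions of the prediction errors under a general design.

**Outline and contribution** Section 2 describes what a design controls. Section 3 gives our main result, the threshold for the Gumbel law (Theorem 3.2), and its consequences for noise estimation. Section 4 treats coverage and limiting distributions. The longer proofs are in Section 5. Their core is a bound on the bias of one prediction (Lemma 5.2) and a design that attains it (Section 5.3).

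## 2. Preliminary remarks on the residuals

By scaling, we take $R=1$ unless $R$ is displayed. Set $\Delta_n=\widehat\theta_n-\theta^\star$ and
$$v_n=\|\varphi_n\|^2_{G_{n-1}^{-1}},\quad s_n=(1+v_n)^{-1/2},\quad m_n=-s_n\langle\varphi_n,\Delta_{n-1}\rangle,\quad g_n=s_nG_{n-1}^{-1}\varphi_n .$$
These four quantities are predictable. Let also $Q_n=\|\Delta_n\|_{G_n}^2$ and $A_n=\sum_{i\le n}m_i^2$. The following identities are classical.

**Lemma 2.1 (Updates)** *For any initial vector $\widehat\theta_0$,*
$$w_n=m_n+s_n\xi_n,\qquad \Gamma_n=\sum_{i\le n}\ln s_i^{-2},\tag{1}$$
$$\Delta_n=\Delta_{n-1}+g_nw_n,\qquad G_n^{-1}=G_{n-1}^{-1}-g_ng_n^\top,\tag{2}$$
$$Q_n=Q_{n-1}+\xi_n^2-w_n^2 .\tag{3}$$

**Proof of Lemma 2.1:** Identities (1) and (2) follow from the definitions and the rank-one formulas for the determinant and the inverse. They give
$$\|\Delta_n\|^2_{G_{n-1}}=Q_{n-1}-2m_nw_n+(1-s_n^2)w_n^2,\qquad \langle\varphi_n,\Delta_n\rangle=\xi_n-s_nw_n .$$
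Adding the square of the second expression to the first gives (3). □

Given the past, $w_n$ thus has law $\mathscr N(m_n,s_n^2)$. The design chooses these two parameters, subject to one constraint.

**Lemma 2.2 (Steering)** *Every design satisfies $m_n^2\le(1-s_n^2)Q_{n-1}$. If $d\ge2$, every predictable pair $(m_n,s_n)\in\mathbb R\times(0,1]$ satisfying this inequality is produced by some predictable $\varphi_n$.*

**Proof of Lemma 2.2:** Write $\varphi_n=\sqrt{v_n}\,G_{n-1}^{1/2}u$ with $\|u\|=1$. Then $m_n=-\sqrt{1-s_n^2}\,\langle u,G_{n-1}^{1/2}\Delta_{n-1}\rangle$. The inner product lies in $[-\sqrt{Q_{n-1}},\sqrt{Q_{n-1}}]$, and takes every value there when $d\ge2$. □

The substitution $\varphi\mapsto G_0^{-1/2}\varphi$, $\theta\mapsto G_0^{1/2}\theta$ preserves $w_n,m_n,s_n,Q_n$ and $\Gamma_n$. **In all proofs we therefore assume $G_0=I$.** Constants may depend on $d$, on the fixed parameters of a statement, and on $B=\mathbb Ee^{Q_0/4}<\infty$. They never depend on the design.

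## 3. The largest prediction error

### 3.1. The Gumbel law

Let $\ell_N=\sqrt{2\ln N}$ and $u_N=\ell_N-(\ln\ln N+\ln\pi)/(2\ell_N)$. Since $N(1-F(u_N+x/\ell_N))\to e^{-x}$, we have the classical limit
$$\sup_x\Big|\mathbb P\big(\ell_N(\Xi_N-u_N)\le x\big)-e^{-e^{-x}}\Big|\to0 .\tag{4}$$

**Theorem 3.1 (A single bounded design)** *For every $d$, $H$, every design in $\mathscr D(H)$ and every $b\in(0,1/2)$, almost surely $|Z_N-\Xi_N|\le N^{-b}$ for all large $N$. In particular, (4) holds with $Z_N$ in place of $\Xi_N$.*

A learner who does not know the design needs an approximation that is uniform over the class. Whether one exists is decided by
$$\kappa(H)=\frac{\sqrt{1+H}-1}{\sqrt{1+H}+1},\qquad c=(d-1)\,\kappa(H).$$

**Theorem 3.2 (Sharp threshold)** *Let $d\ge1$ and $H>0$.*

*(a) If $c<2$ and $b\in(0,1/2)$, there are $a,C>0$ such that for every design in $\mathscr D(H)$ and every $n_0\ge2$,*
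$$\mathbb P\big(\exists N\ge n_0:\ |Z_N-\Xi_N|>N^{-b}\big)\le Cn_0^{-a}.$$

*(b) For any value of $c$ and any $\varepsilon>0$, there are $a,C>0$ such that for every design in $\mathscr D(H)$ and every $n_0\ge2$,*
$$\mathbb P\Big(\exists N\ge n_0:\ \frac{Z_N^2}{\ln N}\notin\big[2-\varepsilon,\ \max(2,c)+\varepsilon\big]\Big)\le Cn_0^{-a}.$$

*(c) If $d\ge2$, there are designs in $\mathscr D(H)$, one for each horizon $N$, such that $w_N\ge\sqrt{c\ln N}-O_{\mathbb P}(1)$ and*
$$\liminf_{N\to\infty}\mathbb P\big(w_N\ge\sqrt{c\ln N}+1\big)>0 .$$

*Consequently, (4) holds for $Z_N$ uniformly over $\mathscr D(H)$ if and only if $c<2$, that is, if and only if*
$$d\le3\qquad\text{or}\qquad H<\frac{8(d-1)}{(d-3)^2}.$$

**Remark 3.3** For ridge regression with $\lambda=1$ and features in the unit ball, the Gumbel law is uniform up to dimension 12 and fails to be uniform from dimension 13 on. In place of $c$, the Laplace bound on $Q_n$ and Lemma 2.2 would give $dH/(1+H)$, which covers only $d\le3$ in this example.

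When $c>2$, the bound $Z_N\le\sqrt{2\ln(2N/\delta)}$, valid for independent designs, fails with probability tending to one under the designs in (c).

### 3.2. Correction of the noise level

The statistic $\widehat R_N=RZ_N/\ell_N$ can be computed without knowing $R$. It is the idealized corrective estimate discussed by Maillard (2016). By Theorem 3.2, it is uniformly consistent over $\mathscr D(H)$ exactly when $c\le2$. For slowly growing features, the threshold depends on the dimension alone and is already visible on a single design.

**Theorem 3.4 (Dimension three)** *Let $0<H_n\uparrow\infty$ be deterministic with $\ln H_n=o(\ln n)$. Every design with $\|\varphi_n\|^2_{G_0^{-1}}\le H_n$ for all $n$ satisfies, almost surely,*
$$R\le\liminf_N\widehat R_N\le\limsup_N\widehat R_N\le R\sqrt{\max\{1,(d-1)/2\}} .$$
*For some such design, the last inequality is almost surely an equality.*

We next give the inequality in the direction opposite to Slepian's that the analysis in Maillard (2016) lacks. It needs no bound on the features.

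**Theorem 3.5 (Exact lower tail)** *For every design and all $N\ge1$, $t>0$, $\gamma\ge0$,*
$$\mathbb P(Z_N\le t,\ \Gamma_N\le\gamma)\le F\big(te^{\gamma/(2N)}\big)^N .\tag{5}$$
*If $d\ge2$, some design attains equality. Moreover, let $\delta\in(0,1)$, $J_N=\lfloor\Gamma_N\rfloor+1$ and $\delta_N=\delta/[N(N+1)J_N(J_N+1)]$. With probability at least $1-\delta$, for all $N\ge2$ simultaneously,*
$$R\le\widehat R_N\,\frac{\ell_N\,e^{J_N/(2N)}}{F^{-1}(\delta_N^{1/N})}.\tag{6}$$

The factor in (6) is observable, is valid at any stopping time, and tends to one whenever $\Gamma_N=o(N)$.

**Proof of Theorem 3.5:** A Gaussian law of given variance puts the most mass on $[-t,t]$ when it is centered. Hence $\mathbb P(|w_n|\le t\mid\mathscr F_{n-1})\le F(t/s_n)$, and
$$\mathbb E\prod_{n\le N}\frac{\mathbb I\{|w_n|\le t\}}{F(t/s_n)}\le1 .$$
The density of $\ln|\zeta|$ is proportional to $\exp(x-e^{2x}/2)$. It is log-concave, and therefore so is its distribution function $x\mapsto F(e^x)$. Jensen's inequality and (1) give $\prod_nF(t/s_n)\le F(te^{\Gamma_N/(2N)})^N$, which proves (5).

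For equality, use Lemma 2.2 with $m_n=0$ and $s_n=e^{-\gamma/(2N)}$. For (6), apply (5) to each $N$ and each integer $\gamma=j\ge1$, with $t$ chosen to make the right side $\delta/[N(N+1)j(j+1)]$, and take a union bound. □

## 4. Coverage and model adequacy

The classical prediction interval for $y_n$ is $\{|w_n|\le t\}$, with nominal level $F(t)$. Unlike intervals built by the Laplace method, it has no log-determinant in its width. The log-determinant bounds its *cumulative* error in coverage instead.

**Proposition 4.1 (Coverage)** *For every design, every $t>0$ and every finite stopping time $N$,*
$$\mathbb E\sum_{n\le N}\big|\mathbb P(|w_n|\le t\mid\mathscr F_{n-1})-F(t)\big|\le\tfrac14\mathbb EQ_0+\tfrac12\mathbb E\Gamma_N .$$

**Proof of Proposition 4.1:** The conditional coverage is $\Psi(m_n,s_n)$, where $\Psi(m,s)=\Phi(\frac{t-m}s)+\Phi(\frac{t+m}s)-1$. Since $|\Phi''|\le1/4$, we have $|\partial_m^2\Psi(m,1)|\le1/2$ and $|s\,\partial_s\Psi|\le1/2$. Also $\partial_m\Psi(0,1)=0$. Thus
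$$|\Psi(m,s)-F(t)|\le\tfrac14(m^2+\ln s^{-2}),$$
and the sum is at most $(A_N+\Gamma_N)/4$. By (3),
$$\mathbb E[Q_n-Q_{n-1}\mid\mathscr F_{n-1}]=1-s_n^2-m_n^2\le\ln s_n^{-2}-m_n^2.$$
Stopping at $N\wedge k$ and letting $k\to\infty$ gives $\mathbb EA_N\le\mathbb EQ_0+\mathbb E\Gamma_N$. □

When $\Gamma_N$ grows linearly or faster, the histogram of the errors can be distorted. We now describe exactly how. Let $\mu_N=N^{-1}\sum_{n\le N}\delta_{w_n}$. For $\gamma\in[0,\infty]$, let $\mathscr M_\gamma$ be the set of laws of $M+S\zeta$, where $(M,S)\in\mathbb R\times[0,1]$ is independent of $\zeta$ and
$$\mathbb E[M^2+S^2]\le1,\qquad\mathbb E\ln S^{-2}\le\gamma .$$
Thus $\mathscr M_0=\{\mathscr N(0,1)\}$, while $\mathscr M_\infty$ consists of all laws with second moment at most one.

**Theorem 4.2 (Attainable distributions)**

*(a) For every design, almost surely, $(\mu_N)$ is tight and all its weak limit points belong to $\mathscr M_\gamma$ with $\gamma=\limsup_N\Gamma_N/N$.*

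*(b) If $d\ge2$ and $\mu\in\mathscr M_\gamma$, there is a design for which $\mu_N\to\mu$ weakly and $\limsup_N\Gamma_N/N\le\gamma$ almost surely.*

**Corollary 4.3** *Let $d\ge2$ and $t>1$. The supremum over all designs of the long-run frequency of the event $|w_n|>t$ is $1/t^2$.*

**Proof of Corollary 4.3:** By (3), $\sum_{n\le N}w_n^2\le Q_0+\sum_{n\le N}\xi_n^2$, which gives the upper bound. For the lower bound, take $\mu=(1-u^{-2})\delta_0+u^{-2}\delta_u$ and let $u\downarrow t$. □

So in a correctly specified model with two parameters and exactly Gaussian noise, Chebyshev's inequality is the best general guarantee. A nominal 95% interval can miss 26% of the observations.

## 5. Martingale techniques for the prediction errors

### 5.1. The bias of one prediction

By (1) and (2),
$$\Delta_n=U_n+\sum_{i\le n}g_im_i,\qquad U_n=\Delta_0+\sum_{i\le n}g_is_i\xi_i,\qquad\sum_{i\le n}g_ig_i^\top=I-G_n^{-1}.\tag{7}$$
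The first lemma shows that $Q_n$ and $A_n$ share a single budget $\Gamma_n$, and that the martingale $U_n$ stays bounded.

**Lemma 5.1** *Let $\eta,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:*
$$\forall n,\quad Q_n+(1-\eta)A_n\le Q_0+\Gamma_n+\frac2\eta\ln\frac1\delta;\qquad\qquad\sup_n\|U_n-\Delta_0\|^2\le2d\ln\frac{2d}\delta .$$

**Proof of Lemma 5.1:** Put $D=1-\eta+\eta s_n^2$, so that $s_n^{2\eta}\le D\le1$. A Gaussian integral gives
$$\mathbb E\big[e^{\eta(\xi_n^2-w_n^2)/2}\mid\mathscr F_{n-1}\big]=D^{-1/2}e^{-\eta(1-\eta)m_n^2/(2D)}\le s_n^{-\eta}e^{-\eta(1-\eta)m_n^2/2}.$$
Hence $\exp\big(\frac\eta2[Q_n-Q_0+(1-\eta)A_n-\Gamma_n]\big)$ is a supermartingale. The maximal inequality gives the first claim.

By (7), each coordinate of $U_n-\Delta_0$ is a conditionally Gaussian martingale with total conditional variance at most one. Its absolute value ever exceeds $u$ with probability at most $2e^{-u^2/2}$. A union bound gives the second claim. □

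A large bias requires both $Q_n$ and $A_n$ to be large. The constant $\kappa(H)$ comes from the best division of their common budget.

**Lemma 5.2 (Bias)** *If $\|\varphi_{n+1}\|^2\le H$, then*
$$|m_{n+1}|\le\|U_n\|+\sqrt{\min\{\kappa(H),v_{n+1}\}\,(Q_n+A_n)} .$$

**Proof of Lemma 5.2:** Write $\varphi=\varphi_{n+1}$ and $v=v_{n+1}\le H$. By (7), $\sum_{i\le n}\langle\varphi,g_i\rangle^2\le H-v$. The Cauchy–Schwarz inequality gives two bounds:
$$|\langle\varphi,\Delta_n\rangle|\le\sqrt{vQ_n},\qquad|\langle\varphi,\Delta_n\rangle|\le\sqrt H\|U_n\|+\sqrt{(H-v)A_n}.$$
Average them with weights $1-v/H$ and $v/H$, and apply Cauchy–Schwarz again:
$$|\langle\varphi,\Delta_n\rangle|\le\frac v{\sqrt H}\|U_n\|+\sqrt{v(1-v/H)(Q_n+A_n)} .$$
Now divide by $\sqrt{1+v}$. The coefficient of $\|U_n\|$ becomes at most one. The quantity $v(1-v/H)/(1+v)$ is at most $v$, and it equals
$$\frac1H\Big(2+H-(1+v)-\frac{1+H}{1+v}\Big)\le\frac{(\sqrt{1+H}-1)^2}H=\kappa(H).\qquad\square$$

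For $\beta>0$, define the event
$$\Omega_N(\beta)=\Big\{A_N+\Gamma_N\le4d\ln N,\ \ \max_{n\le N}m_n^2\le\beta\ln N\Big\}.$$

**Lemma 5.3** *Let $\varepsilon>0$ and let $H_N>0$ satisfy $\ln(1+H_N)=o(\ln N)$. There are $a,C>0$ such that, if $\|\varphi_n\|^2\le H_N$ for all $n\le N$, then $\Omega_N((d-1)\kappa(H_N)+\varepsilon)$ has probability at least $1-CN^{-a}$.*

**Proof of Lemma 5.3:** Take $\eta\le1/2$ and $\delta=N^{-a}$. By Markov's inequality, $Q_0\le4\ln(B/\delta)$ with probability at least $1-\delta$. Together with Lemma 5.1, this gives, with probability at least $1-3\delta$ and for all $n$,
$$Q_n+A_n\le\frac{\Gamma_n}{1-\eta}+C_\eta(1+a\ln N),\qquad\|U_n\|^2\le C_\eta(1+a\ln N),\tag{8}$$
where $C_\eta$ does not depend on $a$.

Up to time $N$, all eigenvalues of $G_n$ are at most $1+NH_N$. So $\Gamma_N\le(d+o(1))\ln N$, and the first condition in $\Omega_N$ holds for small $a$ and large $N$.

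Let $n<N$ and $v=v_{n+1}$. If $v=0$, then $m_{n+1}=0$. Otherwise $\lambda_{\min}(G_n)\le H_N/v$, so
$$\Gamma_n\le(d-1)\ln(1+NH_N)+\ln(H_N/v).$$
Since $\min(1,v)\ln(H_N/v)\le1+\ln(1+H_N)$, we obtain
$$\min\{\kappa(H_N),v\}\,\Gamma_n\le\big((d-1)\kappa(H_N)+o(1)\big)\ln N,$$
with a deterministic $o(1)$. Insert this and (8) in Lemma 5.2. Choosing $\eta$ small and then $a$ small gives the second condition for large $N$. The remaining $N$ are covered by increasing $C$. □

### 5.2. Comparison with the noise

**Lemma 5.4** *Let $\beta,\varepsilon>0$ and $b\in(0,1/2)$. There are $a,C>0$ such that, for every design, the following hold on $\Omega_N(\beta)$ for all $n\in[N/2,N]$, except on an event of probability at most $CN^{-a}$:*

*(i) $2-\varepsilon\le Z_n^2/\ln n\le\max(2,\beta)+\varepsilon$;*

*(ii) if $\beta<2$, then $|Z_n-\Xi_n|\le n^{-b}$.*

**Proof of Lemma 5.4:** We may assume that $N$ is large.

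**1. Counting exceptional steps** If the variables $I_i\in\{0,1\}$ are predictable, a union bound over the first $k$ selected indices gives
$$\mathbb P\Big(\sum_{i\le N}I_i\le k\ \text{ and }\ \max_{i\le N}I_i|\xi_i|>t\Big)\le ke^{-t^2/2}.\tag{9}$$
Fix $b'\in(b,1/2)$. Call $i\le N$ *regular* if $m_i^2+\ln s_i^{-2}\le N^{-2b'}$, and *large* if $|m_i|>1$. Both properties are predictable. On $\Omega_N(\beta)$, at most $4dN^{2b'}\ln N$ indices are irregular, and at most $4d\ln N$ are large.

Take $\tau\in(0,1/3)$ with $(1-3\tau)^2>2b'$. By (9) and the Gaussian tail estimates, we may discard an event of probability $CN^{-a}$ and assume that

- $|\xi_i|\le(1-3\tau)\ell_N$ at every irregular index;
- $|\xi_i|\le\tau\ell_N$ at every large index;
- $(1-\tau)\ell_N\le\Xi_{\lceil N/2\rceil}\le\Xi_N\le(1+\tau)\ell_N$.

**2. Locating the maxima** At a regular index,
$$|w_i-\xi_i|\le|m_i|+(1-s_i)|\xi_i|\le N^{-b'}+N^{-2b'}\ell_N\le N^{-b}.$$
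At an irregular index,
$$|w_i|\le\max\big\{1+(1-3\tau)\ell_N,\ (\sqrt{\beta/2}+\tau)\ell_N\big\}.\tag{10}$$
For $n\in[N/2,N]$, the maximum $\Xi_n$ is attained at a regular index, so $Z_n\ge\Xi_n-N^{-b}$. These bounds give (i) for small $\tau$.

If $\beta<2$, require also $\sqrt{\beta/2}<1-3\tau$. Then the right side of (10) is below $\Xi_n$, so $Z_n\le\Xi_n+N^{-b}$. This gives (ii). □

**Proof of Theorem 3.2 (a) and (b):** Combine Lemmas 5.3 and 5.4, with $H_N=H$ and $\beta$ slightly larger than $c$. In case (a), keep $\beta<2$. Then sum the error probabilities over the dyadic values $N=2^k\ge n_0$. □

**Proof of Theorem 3.1:** Use Lemma 5.1 with $\eta=1/2$ and let $\delta\to0$. Almost surely, $\sup_n\|U_n\|<\infty$ and $A_n\le2\Gamma_n+O(1)$. Also $\Gamma_n\le d\ln(1+nH)$. By (7), $\sum_i\|g_i\|^2\le d$, and for $k<n$,
$$\|\Delta_n\|\le\|U_n\|+\Big\|\sum_{i\le k}g_im_i\Big\|+\Big(A_n\sum_{i>k}\|g_i\|^2\Big)^{1/2}.$$
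Letting $n\to\infty$ and then $k\to\infty$ shows that $\|\Delta_n\|^2=o(\ln n)$. Hence $m_n^2\le H\|\Delta_{n-1}\|^2=o(\ln n)$.

Almost surely, then, $\Omega_N(1)$ holds for all large $N$. Apply Lemma 5.4(ii) along $N=2^k$ and the Borel–Cantelli lemma. □

### 5.3. An extremal design

**Proof of Theorem 3.2 (c):** Fix a unit vector $e$, and put
$$\rho=\sqrt{1+H},\qquad L^2=\frac{(d-1)\ln N}\rho,\qquad h_n=\frac1{n-1+d/H},\qquad N_1=\Big\lfloor\frac N{\ln N}\Big\rfloor .$$
Every design in $\mathscr D(H)$ satisfies $\operatorname{tr}G_{n-1}\le H/h_n$.

**1. A shifted estimate** Let $\widetilde\Delta_n=\Delta_n+LG_n^{-1}e$ and $\widetilde Q_n=\|\widetilde\Delta_n\|^2_{G_n}$. The vector $\widetilde\Delta_n$ is the error of the estimate started from $\widehat\theta_0+Le$, so Lemma 2.1 applies to it.

For all $n<N$ we shall choose $\varphi_n\perp\widetilde\Delta_{n-1}$. The residuals of the shifted estimate are then $s_n\xi_n$, and for $n<N$,
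$$\widetilde\Delta_n=Le+U_n,\qquad\widetilde Q_n=\|Le+\Delta_0\|^2+\sum_{i\le n}(1-s_i^2)\xi_i^2 .\tag{11}$$
In particular, $\widetilde Q_n$ is nondecreasing. By Lemma 5.1, $\sup_n\|U_n\|=O_{\mathbb P}(1)$.

**2. Accumulation** Let $n\le N_1$. The two smallest eigenvalues of $G_{n-1}$ are at most $\operatorname{tr}G_{n-1}/(d-1)$. The span of the corresponding eigenvectors contains a unit vector $u\perp\widetilde\Delta_{n-1}$, and $\|u\|^2_{G_{n-1}^{-1}}\ge(d-1)h_n/H$. Take for $\varphi_n$ a multiple of $u$ with $v_n=(d-1)h_n$. Then $\|\varphi_n\|^2\le H$.

The weights $1-s_n^2=(d-1)/n+O(n^{-2})$ are deterministic and square summable. Therefore
$$\widetilde Q_{N_1}=L^2+(d-1)\ln N_1+O_{\mathbb P}(L)=(1+\rho)L^2+O_{\mathbb P}(L).$$
Put $r_n=\langle e,\widetilde\Delta_n\rangle^2/\widetilde Q_n$. It follows from (11) that
$$\max_{N_1\le n<N}r_n\le\frac1{1+\rho}+O_{\mathbb P}(1/L).\tag{12}$$

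**3. Alignment** Put $q_n=e^\top G_n^{-1}e\in(0,1]$. For $N_1<n<N$, let
$$p=e-\frac{\langle e,\widetilde\Delta_{n-1}\rangle}{\widetilde Q_{n-1}}\,G_{n-1}\widetilde\Delta_{n-1}.$$
Then $p\perp\widetilde\Delta_{n-1}$ and $p^\top G_{n-1}^{-1}p=p^\top G_{n-1}^{-1}e=q_{n-1}-r_{n-1}$.

Take for $\varphi_n$ a multiple of $p$ with $v_n=h_n$, or $\varphi_n=0$ if $p=0$. Then $\|\varphi_n\|^2\le h_n\operatorname{tr}G_{n-1}\le H$. In both cases, (2) gives
$$q_n=q_{n-1}-\frac{h_n}{1+h_n}(q_{n-1}-r_{n-1}).$$
So $q_{N-1}$ is a convex combination of $q_{N_1}$ and the $r_n$. The weight of $q_{N_1}$ is
$$\prod_{N_1<n<N}(1+h_n)^{-1}=\frac{N_1+d/H}{N-1+d/H}=O(1/\ln N).$$
By (12),
$$q_{N-1}\le\frac1{1+\rho}+O_{\mathbb P}(1/L).\tag{13}$$

**4. Release** Take $\varphi_N=-\sqrt H\,e$, and $\varphi_n=0$ afterwards. By (11), $\langle e,\Delta_{N-1}\rangle=L(1-q_{N-1})+O_{\mathbb P}(1)$. Hence
$$m_N=Lf(q_{N-1})+O_{\mathbb P}(1),\qquad f(q)=\frac{\sqrt H(1-q)}{\sqrt{1+Hq}} .$$
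The function $f$ is decreasing and Lipschitz on $[0,1]$, and $f(1/(1+\rho))^2=\rho\,\kappa(H)$. So (13) yields $m_N\ge\sqrt{c\ln N}-O_{\mathbb P}(1)$, and the same bound holds for $w_N=m_N+s_N\xi_N$.

Choose $K\ge0$ such that $\mathbb P(m_N\ge\sqrt{c\ln N}-K)\ge1/2$ for all large $N$. Since $s_N\ge1/\rho$ and $\xi_N$ is independent of the past,
$$\mathbb P\big(w_N\ge\sqrt{c\ln N}+1\big)\ge\tfrac12\,\mathbb P\big(\zeta\ge\rho(K+1)\big).$$
This proves (c).

**5. The threshold** If $c<2$, part (a) and $\ell_NN^{-b}\to0$ give the uniform Gumbel law. If $c\ge2$, part (c) keeps $\mathbb P(Z_N\ge\ell_N+1)$ away from zero, which that law forbids. Finally, $c<2$ is equivalent to $(d-3)\sqrt{1+H}<d+1$, which is the stated condition. □

**Proof of Theorem 3.4:** The bounds follow from Lemmas 5.3 and 5.4(i), with $\beta=d-1+\varepsilon$, and the Borel–Cantelli lemma along $N=2^k$. For $d\le3$ they coincide.

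For $d\ge4$, we concatenate the designs just constructed. Suppose the design is defined up to a deterministic time $N_{k-1}$. Then $\lambda_{\max}(G_{N_{k-1}})$ has a deterministic bound $\Lambda$. Use zero features until a deterministic time $T$ with $H_T\ge k\Lambda$. Then run the design of Theorem 3.2(c) with $H=k$ and initial state $(G_T,\widehat\theta_T)$. Its features satisfy
$$\|\varphi_n\|^2\le\Lambda\|\varphi_n\|^2_{G_T^{-1}}\le k\Lambda\le H_n.$$
After the change of coordinates of Section 2, the proof of (c) only needs the initial error to be a finite random variable that does not depend on the horizon. We can therefore end the run at a deterministic time $N_k$ such that
$$\mathbb P\Big(w_{N_k}^2\ge\big((d-1)\kappa(k)-1/k\big)\ln N_k\Big)\ge1-2^{-k}.$$
Since $\kappa(k)\to1$, the Borel–Cantelli lemma concludes the proof. □

### 5.4. Limiting distributions

**Proof of Theorem 4.2:** Let $\nu_N$ be the empirical distribution of $(m_n,s_n)_{n\le N}$. For $f\in C_0(\mathbb R)$, the function $Pf(m,s)=\mathbb Ef(m+s\zeta)$ belongs to $C_0(\mathbb R\times[0,1])$. The strong law for bounded martingale differences and the separability of $C_0(\mathbb R)$ give, almost surely,
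$$\forall f\in C_0(\mathbb R),\qquad\int f\,d\mu_N-\int Pf\,d\nu_N\to0 .\tag{14}$$

**1. Necessity** By (3), $\limsup_N\int w^2\,d\mu_N\le1$ almost surely. So $(\mu_N)$ is tight, and each limit point $\mu$ has second moment at most one.

Along a subsequence where $\mu_N\to\mu$, extract a vague limit $\nu$ of $\nu_N$. By (14), $\mu=\int\mathscr N(m,s^2)\,d\nu$. Hence $\nu$ has mass one and $\int(m^2+s^2)\,d\nu\le1$. Lower semicontinuity and (1) give $\int\ln s^{-2}\,d\nu\le\limsup_N\Gamma_N/N$.

**2. Construction** Let $(M,S)$ represent $\mu\in\mathscr M_\gamma$. The design uses i.i.d. copies $(M_n,S_n)$, independent of $\widehat\theta_0$ and of the noise. With $\varepsilon_n=(n+1)^{-1/8}$, set
$$s_n=(1-\varepsilon_n)\max(S_n,\varepsilon_n),\qquad m_n^\circ=(1-\varepsilon_n)M_n\,\mathbb I\{|M_n|\le1/\varepsilon_n\}.$$
Take $m_n=m_n^\circ$ if $(m_n^\circ)^2\le(1-s_n^2)Q_{n-1}$, and $m_n=0$ otherwise. Lemma 2.2 provides such a design.

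**3. The constraint is eventually inactive** Condition on $\widehat\theta_0$ and $(M_i,S_i,\xi_i)_{i<n}$. By (3), the increment $Q_n-Q_{n-1}$ has conditional mean at least
$$1-\mathbb E[(m_n^\circ)^2+s_n^2]\ge1-(1-\varepsilon_n)^2(1+\varepsilon_n^2)\ge\varepsilon_n ,$$
and conditional variance $O(\varepsilon_n^{-4})=O(n^{1/2})$. Since $\sum_nn^{1/2-7/4}<\infty$, the martingale part of $Q_n$ is $o(n^{7/8})$ almost surely. Thus $Q_n\ge n^{7/8}$ eventually. Because $1-s_n^2\ge\varepsilon_n$ and $(m_n^\circ)^2\le\varepsilon_n^{-2}$, we get $m_n=m_n^\circ$ for all large $n$.

For each $K$, it follows that $(m_n,s_n)-(M_n,S_n)\to0$ along the indices with $|M_n|\le K$. Hence $\nu_N$ converges weakly to the law of $(M,S)$, and (14) gives $\mu_N\to\mu$. Finally,
$$\Gamma_N/N\le N^{-1}\sum_{n\le N}\ln S_n^{-2}+o(1),$$
and the law of large numbers bounds the limit superior by $\gamma$. □

## 6. Discussion

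Different checks on the prediction errors tolerate different amounts of adaptivity. The histogram remains Gaussian as long as $\Gamma_N=o(N)$, and the same condition keeps the corrective estimate from being too small. The upper extreme is more fragile. From dimension four on, a bounded design can trigger a false mismatch alarm unless the initial information is large enough. For ridge regression with features in the unit ball, the Gumbel calibration is uniformly valid exactly when $\lambda>(d-3)^2/(8(d-1))$.

Two questions are not settled here. In dimension one, the inequality of Lemma 2.2 is always an equality, so the construction in Theorem 4.2(b) is unavailable and we do not know the attainable set. We have also kept $d$ fixed, and the threshold for kernel least squares remains to be found.
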